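# The Worst Connection Schedule for Large Networks of Intermittently Connected Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a decentralized control system can limit their exposure to attacks by going online only intermittently. We ask how fast the estimation error can grow under the worst connection schedule. Consider a large graph with a spanning tree in which a fixed positive fraction of the agents are leaves, such as a connected graph of minimum degree three. For almost every placement of finitely many observer types, bounded total control gain, and sufficiently large coupling gain, some schedule makes the error grow nearly as fast as if one agent could switch freely among all the types. For pure estimators with unswitched gains, no schedule does worse. The proof rests on a procedure that moves almost all of a quantity between two evenly interspersed sets of leaves by local averaging alone. Paths and rings are exceptions: for a class of oscillatory plants that every agent can observe, they keep a margin independent of their size. As a result, there are observers that are stable in every fixed configuration and under every schedule on every ring, but can be destabilized on every large connected cubic graph, for almost every placement.

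## I. Introduction

The agents of a cyber-physical system exchange estimates over a network, and each moment spent online gives an adversary an opportunity to attack. Griffioen, Romagnoli, Krogh, and Sinopoli [1] therefore let each agent connect only when a local condition is triggered. An agent generally does not know which of the others are online, so it must allow for the least favorable possibility. In [1] this is taken to be complete disconnection. Wei, Cheng, Clark, and Sinopoli [2] study the same observer and compute quadratic upper bounds on the growth of the error. Neither article determines how much growth a schedule can actually produce.

Existing stability results for distributed observers on switching graphs rely on special structure, such as a neutrally stable plant [3] or coupling matrices that commute with the plant [4]. It is also known that contraction in a common norm survives diffusive coupling; see, for example, [5]. This gives an upper bound that ignores the graph. One would expect it to be conservative on a sparse undirected graph, where neighbors can only average their estimates.

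What averaging can accomplish has been studied as a problem about water tanks. When any two tanks can be joined, a countercurrent procedure empties $m$ full tanks into $m$ empty ones and leaves behind a fraction of order $m^{-1/2}$ [6], which is optimal [7]. On general graphs, [8]–[10] study the level attainable at one vertex, and [9] finds that the infinite line is exceptional for that problem. Our question requires filling many vertices at once through shared relays.

The contributions of this article are as follows.

1. On large graphs with many spanning-tree leaves, the common-norm bound for pure estimators is asymptotically attained, for almost every placement and large coupling gain. The lower bound also holds for the full closed loop of [1] when the total control gain is bounded (Theorem 2).
2. We extend the nearly complete transfer of [6], [7] from complete graphs to evenly interspersed leaves of a tree. The amount lost is $O(N/\log N)$ on $N$ vertices, and this order is sharp (Theorem 1 and Remark 1).
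3. For a class of oscillatory plants observable by every agent, paths and rings have a margin independent of $N$, and ladders have a margin of at least an inverse power of $\log N$ (Theorem 3).
4. An example shows that complete disconnection need not be the worst case, and that checking each configuration separately can miss an instability.

Section II describes the model. Section III proves the three theorems. Section IV gives the example, and Section V concludes.

## II. Problem Formulation

### A. Preliminaries

Let $\bar{\mathcal G}$ be a connected undirected graph on $\mathcal N=\{1,\dots,N\}$, $N\ge3$, with distance $d(i,j)$, and let

$$H\triangleq\max_i\sum_j\frac1{1+d(i,j)}.$$

We write $|\cdot|$ for the Euclidean norm, cardinality, or Lebesgue measure, $\rho$ for the spectral radius, and $1_U$ for the indicator of $U$. For a stacked vector $e=(e_1,\dots,e_N)$, $\|e\|_p$ is the $\ell_p$ norm of $(|e_1|,\dots,|e_N|)$. An $N\times N$ matrix $M$ acts on stacked vectors as $M\otimes I_n$.

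For $X\subseteq\mathcal N$, the matrix $P_X$ replaces the entries in $X$ by their mean and leaves the others unchanged. We call $P_X$ a *move* if $X$ induces a connected subgraph.

Let $\mathcal M$ be the closed convex hull of all finite products of moves on single edges, including the empty product. It is closed under multiplication. Its members are doubly stochastic, so they increase none of the norms $\|\cdot\|_p$.

If $\mathcal L$ is the Laplacian of one edge $X$, then $e^{-t\mathcal L}=e^{-2t}I_N+(1-e^{-2t})P_X$. By the Lie product formula, $e^{-t\mathcal L}\in\mathcal M$ for the Laplacian of any subgraph of $\bar{\mathcal G}$ and any $t\ge0$. Every move is a limit of such matrices.

**Lemma 1** ([10, Theorem 1.1]). *Every $M\in\mathcal M$ satisfies $M_{ij}\le1/(1+d(i,j))$.*

The cited theorem treats products of edge moves, and the inequality passes to convex combinations and limits.

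### B. System Model

The plant is

$$\dot x=Ax+\sum_iB_iu_i,\qquad y_i=C_ix,\qquad x\in\mathbb R^n.$$

We omit disturbances because we study the transition matrix of the error. A *schedule* specifies the set of agents online at each time and changes finitely often on bounded intervals. An edge is active when both of its ends are online. The Laplacian of the active edges is $\mathcal L(t)=[l_{ij}(t)]$.

### C. State Estimation

As in [1], agent $i$ applies $u_i=K_i\hat x_i$ and runs

$$\dot{\hat x}_i=A_{bk}\hat x_i+\bar L_i(t)(y_i-C_i\hat x_i)-\eta\sum_jl_{ij}(t)\hat x_j .$$

Here $A_{bk}=A+\sum_jB_jK_j$, and $\eta\ge0$ is the coupling gain. The gain $\bar L_i(t)$ equals $\hat L_i$ when agent $i$ has no active edge and $NL_i$ otherwise. The errors $e_i=x-\hat x_i$ satisfy

$$\dot e_i=(A_{bk}-\bar L_i(t)C_i)e_i-\sum_jB_jK_je_j-\eta\sum_jl_{ij}(t)e_j. \tag{1}$$

We call (1) a *pure estimator* if $B_iK_i=0$ and $NL_i=\hat L_i$ for all $i$.

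### D. Problem Formulation

Let $\Psi(t)$ be the transition matrix of (1). The *growth rate* of a schedule is $\limsup_{t\to\infty}t^{-1}\log\|\Psi(t)\|$. We seek its supremum $\Lambda(\eta)$ over all schedules.

Fix a family $\mathcal F=\{F_1,\dots,F_r\}$ of $n\times n$ matrices, called *types*. The system has *placement* $\tau:\mathcal N\to\{1,\dots,r\}$ if $A_{bk}-\hat L_iC_i=F_{\tau(i)}$ for all $i$. A single agent that could change its type at will would have transition matrices

$$\Phi=e^{t_mF_{a_m}}\cdots e^{t_1F_{a_1}},\qquad t_s>0, \tag{2}$$

of duration $T=\sum_st_s$. Its worst growth rate is

$$\lambda(\mathcal F)\triangleq\lim_{T\to\infty}\frac1T\log\sup\{\|\Phi\|:\Phi\text{ has duration }T\}.$$

This number can be positive even when every $F_a$ is Hurwitz. The Berger–Wang formula, applied to the bounded set of products of duration one, gives the following.

**Lemma 2** ([11]). *$\lambda(\mathcal F)$ is the supremum of $T^{-1}\log\rho(\Phi)$ over all products (2).*

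## III. The Worst Connection Schedule

### A. Transfer Between Leaves

To imitate (2), the network must pass an error from agents of one type to agents of another with little loss. We first construct this transfer.

Fix a spanning tree of $\bar{\mathcal G}$, rooted at a vertex that is not a leaf. Throughout, *leaf* refers to this tree. The *anchor* of a subtree is its vertex closest to the root. Its other vertices form its *block* $J$, and $\bar J$ denotes $J$ together with the anchor. Matching each vertex with the edge to its parent identifies $J$ with the edges of the subtree. The anchor of a nonempty block is never a leaf.

**Lemma 3.** *A block $J$ with $|J|\ge2$ can be partitioned into two blocks, each of size at least $|J|/3$, whose subtrees share one vertex.*

*Proof.* Each branch at a centroid of the subtree has at most $(|J|+1)/2$ edges. If some branch has at least $|J|/3$ edges, take it as the first part. This leaves at least $\lfloor|J|/2\rfloor\ge|J|/3$ edges. Otherwise, collect branches until their total first reaches $|J|/3$. That total is less than $2|J|/3$. ∎

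A block with $|J|\ge3^k$ can therefore be bisected to depth $k$. We call the resulting $2^k$ blocks its *cells*.

**Theorem 1.**

1. *Let $k\ge1$, and let $J$ be a block with $|J|\ge3^k$, bisected to depth $k$. Let $U,U'\subseteq J$ be disjoint sets of leaves that have equally many elements in each cell. Then a product $M$ of $2^k-1$ moves satisfies*
$$\|M1_U-1_{U'}\|_1\le\frac{13|J|}k+2^{k+1}.$$
2. *For any disjoint $U,U'\subseteq\mathcal N$ and any product $M$ of moves,*
$$\|M1_U-1_{U'}\|_1\ge\frac{|U'|}{2H+2}.$$

The idea behind the first statement is to use the mass left behind in one half of a block to prefill the other half, which then wastes less.

*Proof.* 1) We first ignore connectivity and define a procedure recursively. On a cell, do nothing. On a block $J'$ with halves $J_1,J_2$, run the procedure on $J_1$, apply $P_X$ with

$$X=(J_1\setminus U')\cup(J_2\setminus U), \tag{3}$$

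and run the procedure on $J_2$.

Let $w(J')=|J'\setminus U|=|J'\setminus U'|$, so that $|J'|/2\le w(J')\le|J'|$. Let $q(J')$ be the mass on $J'\setminus U'$ after the procedure on $J'$ is applied to $1_U$. This procedure is linear, involves only entries in $J'$, and fixes constants. Hence, if it starts from the value $1$ on $J'\cap U$ and the value $\vartheta$ on $J'\setminus U$, it ends with mass $\vartheta w(J')+(1-\vartheta)q(J')$ on $J'\setminus U'$.

Write $q_i=q(J_i)$ and $w_i=w(J_i)$. The averaging (3) produces the value $\vartheta=q_1/(w_1+w_2)$, so

$$q(J')=\vartheta w_1+\vartheta w_2+(1-\vartheta)q_2=q_1+q_2-\frac{q_1q_2}{w_1+w_2}.$$

In terms of $\delta=q/w\in[0,1]$ and $s_i=w_i/(w_1+w_2)$, this reads

$$\delta(J')=s_1\delta_1+s_2\delta_2-s_1s_2\delta_1\delta_2. \tag{4}$$

Since $|J'|/6\le w_i\le2|J'|/3$, we have $s_i\ge1/5$ and $s_1s_2\ge4/25$. The right side of (4) is nondecreasing in $\delta_1,\delta_2\in[0,1]$. Thus $\delta_1,\delta_2\le\bar\delta\le1$ implies

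$$\delta(J')\le\bar\delta-\tfrac4{25}\bar\delta^2\le\left(\bar\delta^{-1}+\tfrac4{25}\right)^{-1}.$$

Induction gives $\delta(J)\le(1+4k/25)^{-1}$. The final vector has entries in $[0,1]$ and total mass $|U'|$, so its $\ell_1$ distance from $1_{U'}$ is $2q(J)\le13|J|/k$.

To obtain moves, add the anchor of $J'$ to the set (3). The enlarged set is $\bar J'$ with some leaves removed, so it is connected. On a vector with entries in $[0,1]$, adding one vertex to an averaging changes the result by at most $2$ in $\ell_1$. Later moves do not amplify this change. There are $2^k-1$ moves, and the bound follows.

2) By taking limits, it suffices to treat the solution of $\dot z=-\mathcal L(t)z$, $z(0)=1_U$, at a time $T$. Let $\varepsilon=\|z(T)-1_{U'}\|_1$ and $\zeta_i=\min(z_i,1-z_i)$. This is a concave function of $z_i$, so $\dot\zeta=-\mathcal L(t)\zeta+h$ with $h\ge0$ almost everywhere. Since $\zeta(0)=0$,

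$$\sum_j\int_0^Th_j\,dt=\sum_j\zeta_j(T)\le\varepsilon.$$

Variation of constants and Lemma 1 give

$$\max_{t\le T}\zeta_i(t)\le\sum_j\frac1{1+d(i,j)}\int_0^Th_j\,dt.$$

Summing over $i$ shows that at most $2H\varepsilon$ entries of $z$ ever equal $1/2$. Each entry in $U'$ either equals $1/2$ at some time or ends below $1/2$, and at most $2\varepsilon$ of them end below $1/2$. Hence $|U'|\le(2H+2)\varepsilon$. ∎

**Remark 1.** When $J$ is the block of the whole tree and $k=\lfloor\log_3(N-1)\rfloor$, the first bound is $O(N/\log N)$. This order is sharp. Let $\bar{\mathcal G}$ be a path with two leaves attached to each vertex, one in $U$ and one in $U'$. Each bisection separates at most one of these pairs, and discarding the separated pairs adds at most $2^{k+1}$ to the error. Since $H=O(\log N)$, the smallest fraction of mass that must be left behind is $\Theta(1/\log N)$.

### B. Worst-Case Growth Rate

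The next theorem uses the transfer to imitate an arbitrary product (2). Its second statement is the familiar common-norm bound (compare [5]), included to show that the first is tight.

**Theorem 2.** *Fix $\mathcal F$, $\alpha\in(0,1)$, $b\ge0$, and $\epsilon>0$.*

1. *There is an $N_0$ with the following property. Let $N\ge N_0$, and let $\bar{\mathcal G}$ have a spanning tree with at least $\alpha N$ leaves. For all but a fraction at most $N^{-1/3}$ of the $r^N$ placements, every system (1) with that placement and with $\sum_j\|B_jK_j\|\le b$ satisfies*
$$\Lambda(\eta)\ge\lambda(\mathcal F)-\epsilon$$
*for all sufficiently large $\eta$. The schedule can be chosen periodic, with every agent connecting in each period, and with the fraction of time during which anyone is online tending to zero as $\eta\to\infty$.*
2. *A pure estimator with types in $\mathcal F$ satisfies $\Lambda(\eta)\le\lambda(\mathcal F)$ for every graph, placement, and $\eta\ge0$.*

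*Proof.* 1) *Choice of the product.* Let $\beta=\alpha/(4r)$. By Lemma 2, some product (2) has $\rho(\Phi)\ge e^{(\lambda(\mathcal F)-\epsilon/2)T}$. Replacing it by a sufficiently high power, we may assume that

$$\tfrac12\beta\rho(\Phi)>e^{(\lambda(\mathcal F)-\epsilon)T}. \tag{5}$$

Fix this product. Constants in $O(\cdot)$ depend only on it and on $\mathcal F,\alpha,b$. We will take $k\ge2$ large, and then $N$ large depending on $k$. Put $\gamma=(2/3)^k$.

*Choice of the agents.* Bisect the block of the whole tree to depth $2k$, and let $\ell(Q)$ be the number of leaves in a block $Q$. Call a placement *good* if, in every block $Q$ of depth $2k$, each type occurs on at least $\ell(Q)/r-N^{2/3}$ leaves. By Chebyshev's inequality, a uniformly random placement fails to be good with probability at most

$$\sum_Q r\cdot\frac{\ell(Q)/r}{N^{4/3}}\le N^{-1/3}.$$

Fix a good placement. Blocks of depth $k$ have sizes between $3^{-k}(N-1)$ and $\gamma N$. Those with $\ell(J)\ge\alpha|J|/2$ together contain at least $\alpha N/2$ leaves, so there are at least $\alpha/(2\gamma)$ of them. One of them, which we call $J$, satisfies

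$$\sum_{j\in J}\|B_jK_j\|\le2b\gamma/\alpha. \tag{6}$$

In each of the $2^k$ cells of $J$, select equally many leaves of each type, as many as possible. Let $U_a$ be the set of selected leaves of type $a$. These sets have a common size $p\le\gamma N$, and for large $N$,

$$p\ge\frac{\alpha|J|}{2r}-2^kN^{2/3}\ge\beta|\bar J|.$$

For large $N$, Theorem 1 provides products of moves $M_{a'a}$ with

$$\|M_{a'a}1_{U_a}-1_{U_{a'}}\|_1=O(p/k), \tag{7}$$

where $M_{aa}=I_N$. The matrix $R_a=P_{\mathcal N\setminus U_a}$ is also a move, because $U_a$ consists of leaves. It fixes $1_{U_a}$.

*A period with instantaneous moves.* For $s=1,\dots,m$, keep all agents offline for time $t_s$, and then do the following:

- If $s<m$, apply $M_{a_{s+1}a_s}$ and then $R_{a_{s+1}}$.
- If $s=m$, apply $P_{\bar J}$ and then $R_{a_1}$.

Let $\Theta$ be the resulting linear map on $\mathbb R^{Nn}$. Because of the last two moves, its range lies in the subspace of vectors that take one value $\xi$ on $U_{a_1}$ and one value $\xi'$ elsewhere. In the coordinates $(\xi,\xi')$, the restriction of $\Theta$ to this subspace is a $2n\times2n$ matrix $\Theta_0$. The generator of the offline dynamics has induced $\infty$-norm at most $\max_a\|F_a\|+b$, so $\|\Theta_0\|=O(1)$.

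Start from $(\xi,0)$ with $|\xi|=1$. Let $e$ be the resulting trajectory, and let $e^0$ be the trajectory obtained by deleting the term $\sum_jB_jK_je_j$ from (1). Throughout the period, $\|e^0\|_\infty=O(1)$ and $\|e^0\|_1=O(p)$. By (7) and induction on $s$, at the end of the $s$th offline interval

$$\left\|e^0-1_{U_{a_s}}\otimes e^{t_sF_{a_s}}\cdots e^{t_1F_{a_1}}\xi\right\|_1=O(p/k).$$

Immediately after a move $R_a$, the entries of $e^0$ outside $U_a$ are all equal. They are therefore $O(p/(N-p))=O(\gamma)$, and they remain so during the next offline interval. In the first interval they vanish. It follows that $e^0$ ends the period at

$$\left(\frac p{|\bar J|}\Phi\xi+O(1/k),\ O(\gamma)\right).$$

Using (6) on the current set $U_a$ and the bound $O(\gamma)$ outside it, we also obtain $|\sum_jB_jK_je_j^0|=O(\gamma)$ during every offline interval. The difference $e-e^0$ obeys the full dynamics, forced by the negative of this sum. Hence $\|e-e^0\|_\infty=O(\gamma)$.

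Since $\gamma=O(1/k)$, we have shown that

$$\Theta_0=\begin{bmatrix}(p/|\bar J|)\,\Phi&*\\0&*\end{bmatrix}+O(1/k),$$

where the starred blocks are $O(1)$. The triangular matrix has spectral radius at least $\beta\rho(\Phi)$. The spectral radius is uniformly continuous on bounded sets of $2n\times2n$ matrices. Thus a sufficiently large $k$, independent of the graph and of $N$, gives

$$\rho(\Theta)\ge\rho(\Theta_0)\ge\tfrac12\beta\rho(\Phi). \tag{8}$$

*Finite coupling gain.* Now fix the system. Replace each move $P_X$ by an interval of length $\eta^{-1/2}$ during which exactly the agents in $X$ are online. The transition matrix of this interval is

$$\exp\left(\eta^{-1/2}G_X-\eta^{1/2}\mathcal L_X\otimes I_n\right),$$

where $\mathcal L_X$ is the active Laplacian and $G_X$ does not depend on $\eta$. Since $e^{-t\mathcal L_X}$ is a contraction, this matrix differs from $e^{-\eta^{1/2}\mathcal L_X}\otimes I_n$ by at most $e^{\eta^{-1/2}\|G_X\|}-1$ in norm. It therefore tends to $P_X\otimes I_n$.

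As $\eta\to\infty$, the transition matrix over one period tends to $\Theta$, and the length of the period tends to $T$. By (5) and (8), the growth rate eventually exceeds $\lambda(\mathcal F)-\epsilon$. The last two moves together involve every agent, and the online time per period tends to zero.

2) Let $\lambda'>\lambda(\mathcal F)$, and define $|\xi|_*=\sup e^{-\lambda'T}|\Phi\xi|$, the supremum being over all products (2) and the empty product. This is a norm, and $|e^{tF_a}\xi|_*\le e^{\lambda't}|\xi|_*$ for every $a$. Stochastic matrices do not increase $\max_i|e_i|_*$. By the Lie product formula, this quantity grows at rate at most $\lambda'$ under every schedule. ∎

**Remark 2.** Every connected graph of minimum degree at least three has a spanning tree with at least $N/4+2$ leaves [12], so Theorem 2 applies to all such graphs with $\alpha=1/4$. It applies to ladders with $\alpha=1/2$. For pure estimators on these graphs, $\lambda(\mathcal F)$ is the exact limit of the worst growth rate as $\eta$ and then $N$ tend to infinity, for almost every placement.

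### C. Stability Conditions for Paths and Rings

Spanning trees of paths and rings have only two leaves. To show that these graphs behave differently, we bound how widely averaging can spread large values over the course of time. Given a schedule, let $M(t)\in\mathcal M$ be the transition matrix of $\dot z=-\eta\mathcal L(t)z$ from time $0$. For $f\in\mathbb R_{\ge0}^N$, put $f_i^*=\sup_{t\ge0}(M(t)f)_i$.

**Lemma 4.** *The inequality $\|f^*\|_2\le\kappa\|f\|_2$ always holds with $\kappa=H$. It holds with an absolute constant $\kappa$ if the schedule is constant, or if $\bar{\mathcal G}$ is a path or a ring.*

*Proof.* By Lemma 1, $f_i^*\le\sum_jf_j/(1+d(i,j))$. This kernel is symmetric with row sums at most $H$, which proves the first claim. For constant schedules, the claim is Stein's maximal theorem for symmetric Markov semigroups [13].

A path is a subgraph of a ring, so it remains to treat the ring. Extend $f$ periodically to $\mathbb Z$, and let $f_i^\#$ be the supremum of its averages over intervals containing $i$. If $M$ is a product of edge moves, lifting them to $\mathbb Z$ gives $(Mf)_i=\sum_{j\in\mathbb Z}\pi_jf_j$, where $\pi$ is obtained from $1_{\{i\}}$ by finitely many edge moves on the line.

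Averaging two neighboring entries preserves unimodality, as observed in [8], so $\pi$ is unimodal. If $j_0$ is a mode, Lemma 1 gives $\pi_{j_0}\le1/(1+|j_0-i|)$. Raise all entries between $i$ and $j_0$, inclusive, to $\pi_{j_0}$. The new sequence has sum at most $2$ and is a nonnegative combination of indicators of intervals containing $i$. Hence $(Mf)_i\le2f_i^\#$, and this extends to every $M\in\mathcal M$.

Removing whole periods on either side of $i$ shows that only intervals within distance $N$ of $i$ matter in $f_i^\#$. The discrete Hardy–Littlewood maximal inequality [14], applied to three periods of $f$, completes the proof. ∎

We also use the Turán–Nazarov inequality [15]. There is an absolute constant $C_0\ge1$ such that, for every linear combination $\phi$ of at most $n$ exponentials with purely imaginary exponents and every $Z\subseteq[0,1]$ of positive measure,

$$\max_{[0,1]}|\phi|\le(C_0/|Z|)^{n-1}\sup_Z|\phi|. \tag{9}$$

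**Theorem 3.** *Consider a pure estimator with $A=\theta I_n+S$, $S^T=-S$, and $\hat L_i=C_i^T$. Suppose that, for some $\bar c,\mu>0$ and all $i$ and $\xi$,*

$$\|C_i\|\le\bar c,\qquad\max_{0\le t\le1}|C_ie^{St}\xi|\ge\mu|\xi|.$$

*There is a $c>0$, depending only on $n,\bar c,\mu$, such that the following hold for every $\eta\ge0$.*

1. *On a path or a ring, $\Lambda(\eta)\le\theta-c$.*
2. *On any graph, every constant schedule has growth rate at most $\theta-c$.*
3. *On any graph, $\Lambda(\eta)\le\theta-cH^{-\nu}$, where $\nu=4(n-1)(n+2)$.*

Suitable $\bar c$ and $\mu$ exist whenever the $C_i$ come from a finite set and each pair $(S,C_i)$ is observable. The proof shows that an error can avoid the sensors only by moving repeatedly to new agents, which Lemma 4 limits.

*Proof.* Let $\kappa\ge1$ be the applicable constant of Lemma 4. We work on the time interval $[0,1]$. With $z_i=e^{-At}e_i$, $D_i(t)=C_ie^{St}$, and $D=\operatorname{BlkDiag}(D_i)$,

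$$\dot z=-\eta\mathcal L(t)z-D^TDz.$$

Normalize $\|z(0)\|_2=1$ and put $\Delta=(1-\|z(1)\|_2^2)^{1/2}$. The norm of $z$ is nonincreasing, and $\int_0^1\|Dz\|_2^2\,dt\le\Delta^2$.

Let $\tilde z(t)=M(t)z(0)$. Variation of constants gives $\|z-\tilde z\|_2\le\bar c\Delta$. Hence $\|\tilde z\|_2\ge1-(1+\bar c)\Delta$, and

$$\left(\int_0^1\|D\tilde z\|_2^2\,dt\right)^{1/2}\le(1+\bar c^2)\Delta. \tag{10}$$

Because $M(t)$ is doubly stochastic,

$$\sum_{i,j}M_{ij}(t)|\tilde z_i(t)-z_j(0)|^2=1-\|\tilde z(t)\|_2^2\le\sigma^2\triangleq2(1+\bar c)\Delta. \tag{11}$$

We next isolate the errors that point in nearly one direction. Set

$$\delta=\frac\mu{3\bar c\,(4C_0\kappa^2)^{n-1}}\le1.$$

For a unit vector $\xi$, the function $\psi(v)=\max\{0,\ \delta|v|-|v-|v|\xi|\}$ is $3$-Lipschitz. It is at least $\delta|v|/2$ when $v/|v|$ is within $\delta/2$ of $\xi$. The unit sphere has a $\delta/2$-net of size at most $(5/\delta)^n$, so we can choose $\xi$ such that $f_j=\psi(z_j(0))$ satisfies

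$$\|f\|_2^2\ge\frac{\delta^{n+2}}{4\cdot5^n}. \tag{12}$$

Let $g_i(t)=\psi(\tilde z_i(t))$. By (11), $\sum_{i,j}M_{ij}(g_i-f_j)^2\le9\sigma^2$. The triangle inequality and Jensen's inequality give, respectively,

$$\|g(t)\|_2\ge\|f\|_2-3\sigma,\qquad\|g(t)-M(t)f\|_2\le3\sigma. \tag{13}$$

Let $Z_i=\{t\in[0,1]:|D_i(t)\xi|\le2\bar c\delta\}$. Choose a unit vector $u$ with $\max_{[0,1]}|u^TD_i(t)\xi|\ge\mu$, and apply (9) to $u^TD_i(t)\xi$. If $|Z_i|>1/(4\kappa^2)$, we obtain $\mu\le2\mu/3$. Hence $|Z_i|\le1/(4\kappa^2)$.

If $t\notin Z_i$ and $g_i(t)>0$, then $|D_i\tilde z_i|\ge(2\bar c\delta-\bar c\delta)|\tilde z_i|\ge\bar cg_i$. Therefore, for all $i$ and $t$,

$$g_i\le\bar c^{-1}|D_i\tilde z_i|+1_{Z_i}(t)f_i^*+|g_i-(Mf)_i|.$$

Take the $L^2$ norm over $i$ and $t\in[0,1]$. By (10), (13), and Lemma 4,

$$\|f\|_2-3\sigma\le\bar c^{-1}(1+\bar c^2)\Delta+\tfrac12\|f\|_2+3\sigma.$$

Since $\Delta\le1$, it follows that $\|f\|_2^2\le C\Delta$, with $C$ depending only on $\bar c$. By (12), $\Delta^2\ge2c'\kappa^{-\nu}$ for some $c'=c'(n,\bar c,\mu)>0$. Thus

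$$\|e(1)\|_2\le e^{\theta-c'\kappa^{-\nu}}\|e(0)\|_2.$$

The same argument applies on every unit interval, and the three statements follow from the three cases of Lemma 4. ∎

**Remark 3.** A ladder has $H\le4(1+\log N)$. For the estimators of Theorem 3 with $\theta>0$, a positive growth rate on a ladder therefore requires $\log N\ge\frac14(c/\theta)^{1/\nu}-1$. The networks needed in Theorem 2 can thus be very large.

## IV. Example

Consider a slowly expanding planar oscillator, measured by each agent along one of $r$ directions:

$$A=\theta I_2+S,\qquad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad v_a=\begin{bmatrix}\cos(\pi a/r)\\ \sin(\pi a/r)\end{bmatrix}.$$

Take the pure estimator with $C_i=v_{\tau(i)}^T$ and $\hat L_i=C_i^T$, so that $F_a=A-v_av_a^T$. Theorem 3 applies with $\bar c=1$ and $\mu=\sin(1/2)$. Its constant $c$ does not depend on $r$ or $\theta$, and we may take $c<1$. Set $\theta=c/2$ and choose $r$ with $(\pi/(2r))^2\le c/4$.

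To bound $\lambda(\mathcal F)$, follow $\dot\xi=F_a\xi$, always selecting a type for which $|v_a^T\xi|$ is smallest. The angular velocity of $\xi$ lies in $[1/2,3/2]$, so this rule switches finitely often on bounded intervals. Moreover,

$$\frac d{dt}\log|\xi|=\theta-\frac{(v_a^T\xi)^2}{|\xi|^2}\ge\theta-\sin^2\frac\pi{2r}\ge\frac c4.$$

Hence $\lambda(\mathcal F)\ge c/4$, and Theorems 2 and 3 give the following rates.

| Graph | Placement and coupling gain | Schedule | Growth rate |
|---|---|---|---|
| Any | Any | Any constant schedule | At most $-c/2$ |
| Path or ring | Any | Any | At most $-c/2$ |
| Large, minimum degree at least three | Almost every placement, large $\eta$ | A periodic schedule | At least $c/8$ |

The same error dynamics arise under the observer design rules of [1]. Take instead $A=-I_2$, $K_i=0$, $C_i=I_2$, and $\hat L_i=NL_i=A-F_{\tau(i)}$. Then $A_{bk}$ and all $A-\hat L_iC_i$ are Hurwitz. So is $A-\sum_iL_iC_i=\theta I_2+S-W$, where $W\succeq0$ has trace one: its trace is $2\theta-1<0$, and its determinant is $1+\theta^2-\theta+\det W>0$.

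Theorem 3 of [1] asserts that the derivative of $e^T\bar Pe$ is largest when all agents are offline. In the last row of the table, this fails for every Lyapunov matrix $\bar P$ of the disconnected network, since it would make every schedule stable. The argument in [1] treats $(\mathcal L\otimes I_n)\bar P+\bar P(\mathcal L\otimes I_n)$ as positive semidefinite. That is true for $\bar P=I_N\otimes P_e$, the form used in [2], but not for a general $\bar P\succ0$.

## V. Conclusion

On large graphs with many spanning-tree leaves, and for almost every placement, brief high-gain connections let a network imitate arbitrary switching among its agents' error dynamics. For pure estimators this identifies the limiting worst growth rate as $\lambda(\mathcal F)$. Paths and rings can stay a fixed distance below that rate at every size. For closed loops we have proved only the lower bound, and we have not shown that any particular triggering rule generates the harmful schedule. Future work could determine the exact closed-loop rate and classify the graphs whose spanning trees have a vanishing fraction of leaves.
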